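# Sharp generalization certificates for learning-enabled dynamical systems with multiple time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent dissipativity certificate bounds the uniform stability of a learning-enabled dynamical system through one quadratic storage function and one discount rate. Its gain can be arbitrarily conservative, already for systems of order two. We replace it with several storage functions coupled by a nonnegative matrix, and use them to obtain a bound that does not depend on the time constants of the dynamics. For a system of order $n$ with normalized $\mathcal H_\infty$ loop gain $\mu\in[1/2,1)$, $n$ storage functions certify the normalized sensitivity gain $\mu^{-1}\big((1+\mu)^n(1-\mu)^{-n-1}-1\big)$. Scalar learning problems show that this constant is the best possible. For smaller $\mu$ the bound holds with $6n$ in place of $n$. We also prove that, in sufficiently high dimension, the certificates converge geometrically to the exact gain of the sensitivity system. The results apply to first-order optimization and to learned feedback control.

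## I. Introduction

A learning rule generalizes if its performance on the training set predicts its performance on fresh samples. Uniform stability [2] guarantees this whenever the output reacts weakly to the replacement of one sample. For an iterative algorithm, or a plant driven by a learned controller, that reaction accumulates over time, so bounding it is a problem of systems theory.

Fabiani [1] formulated this problem as one of robust performance. Replacing a sample injects a disturbance $w$ into a sensitivity system, in which the learned operator obeys an incremental quadratic constraint (IQC). The main result, [1, Th. 3.3], derives from a matrix inequality an estimate of the form

$$\|\Delta x_T\|^2\le\gamma\sum_{k=0}^{T-1}\rho^{2(T-1-k)}\|w_k\|^2,$$

and hence the gain $\sqrt{\gamma/(1-\rho^2)}$. Here $\gamma$ must cover the fastest response of the system and $\rho$ its slowest mode. The gain thus diverges when the time scales separate, as happens for optimizers with a slow moving average or for plants with fast and slow modes.

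We show that the actual sensitivity does not diverge. It is bounded in terms of the order and the energy gains of the loop alone. In the worst case, each additional time scale multiplies the effective disturbance by $(1+\mu)/(1-\mu)$, however far apart the scales are.

### A. Related work

Stability of gradient methods has been established by contraction arguments [3], [4] and, for accelerated methods on quadratic costs, by IQCs [5]. On-average stability of stochastic momentum is treated in [6], while [7] proves exponential instability of Nesterov's method on convex costs. We work in the setting of [1], which also covers operators that are not gradients.

The quantity of interest is a robust peak-to-peak gain. Bounds based on one invariant ellipsoid go back to [8], and were extended to dynamic IQCs in [9], still with a single rate. Their conservatism for stiff linear systems is known [10], [11]. Remedies include homogeneous [11] and polyhedral [12] Lyapunov functions, and linear programs for positive Lur'e systems [13]. These methods compute a bound for a given realization. The $\ell_1$ small-gain theorem [14] instead requires the $\ell_1$ norm of the loop to be below one, which is more restrictive than an $\mathcal H_\infty$ condition.

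The closest antecedent of our main theorem is due to Boyd and Doyle [15]: the peak gain of a stable scalar *linear time-invariant* system of order $n$ is at most $2n+1$ times its $\mathcal H_\infty$ norm. We are not aware of an earlier counterpart for nonlinear feedback loops. Our extremal systems adapt the classical example for that inequality, an all-pass cascade with widely separated poles.

We use three further established ideas: vector Lyapunov functions [16], the Blaschke–Potapov factorization of lossless systems [17], and the Gram matrix duality of performance estimation [18], [19].

### B. Summary of contributions and paper organization

Our contributions are the following:

- i) We give a multi-rate certificate whose case of one storage function contains [1, Th. 3.3] (Theorem 3.2);
- ii) We prove a closed-form gain bound that is independent of all time constants. This is our main result (Theorem 3.5);
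- iii) We show that its constant is optimal for $\mu\ge1/2$, even among sample-average learning problems (Theorem 3.6);
- iv) We show that the certificates are asymptotically exact for each given system in high dimension (Theorem 3.7).

Section II fixes the setting and §III proves these results. Sections IV and V treat optimization and control, with examples in which the ratio between the bound of [1] and ours is unbounded. Two auxiliary proofs are in the Appendix.

## II. Problem formulation and preliminaries

As in [1], consider

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad u_k=\hat\Phi(y_k,\mathcal S_N),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, $B\ne0$, and $\mathcal S_N=\{\xi^{(i)}\}_{i=1}^N$ is an i.i.d. sample. The hypothesis returned at time $T$ is $H_N=C_zx_T+D_zu_T$, for instance $x_T$ or $y_T$. Two datasets are *neighboring* if they differ in one sample. Norms are Euclidean, and $\|x\|_P^2:=x^\top Px$.

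**Standing Assumption 2.1.** For every dataset:

1. The equations for $y_k$ and $u_k$ in (1) have a unique solution;
2. For a fixed symmetric $\Pi$, all increments $\Delta y=y-y'$, $\nu=\hat\Phi(y,\mathcal S_N)-\hat\Phi(y',\mathcal S_N)$ satisfy the IQC $\operatorname{col}(\Delta y,\nu)^\top\Pi\operatorname{col}(\Delta y,\nu)\le0$;
3. $\|\hat\Phi(y,\mathcal S_N)-\hat\Phi(y,\mathcal S_N')\|\le\zeta_N$ for all $y$ and all neighboring $\mathcal S_N'$;
4. The loss $\ell(\cdot,\xi)$ is $\kappa$-Lipschitz, with values in $[0,M]$. □

The *$d$-fold lift* of the problem replaces every matrix with its Kronecker product with $I_d$. This is how an optimization method acts on $\mathbb R^d$ [20]. All our upper bounds hold for every lift with unchanged constants, so $n$ counts the vectors that a method stores.

### A. Algorithmic stability and the sensitivity system

Run (1) from the same initial state on neighboring datasets, and let $\Delta$ denote differences between the two runs. Then $\Delta u_k=\nu_k+w_k$, where $\nu_k$ is the increment of $\hat\Phi(\cdot,\mathcal S_N)$ and $\|w_k\|\le\zeta_N$. With $s:=\operatorname{col}(\Delta x,\nu,w)$, define

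$$\mathscr A:=\begin{bmatrix}A&B&B\end{bmatrix},\quad \mathscr E:=\begin{bmatrix}C&D&D\\0&I&0\end{bmatrix},\quad \mathscr Z:=\begin{bmatrix}C_z&D_z&D_z\end{bmatrix},$$

as well as $q(s):=s^\top\mathscr E^\top\Pi\mathscr Es$ and the readout $z:=\mathscr Zs$. We call a sequence $s_0,\dots,s_T$ *admissible* if

$$\Delta x_0=0,\qquad \Delta x_{k+1}=\mathscr As_k,\qquad q(s_k)\le0.\tag{2}$$

The two runs produce an admissible sequence, and their hypotheses differ by $z_T$.

Let $\Gamma_d$ be the supremum of $\|z_T\|$ over all $T$ and all admissible sequences of the $d$-fold lift with $\|w_k\|\le1$. Replacing a sample changes the loss by at most $\eta=\kappa\zeta_N\Gamma_d$, so the dynamics is $\eta$-uniformly stable. By [21, Th. 3.2], with probability at least $1-\delta$ the risk exceeds the empirical risk by at most $\eta+(N\eta+M)\sqrt{2\ln(1/\delta)/N}$. It remains to bound $\Gamma_d$.

### B. The limitation of a single rate

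The hypothesis of [1, Th. 3.3] is that, for some $P\succ0$ and $\rho,\gamma_1,\gamma_2\ge0$,

$$\|\mathscr As\|_P^2\le\rho^2\|\Delta x\|_P^2+\gamma_1q(s)+\gamma_2\|w\|^2\quad\text{for all }s.\tag{3}$$

The next observation concerns the form of the resulting estimate. It therefore applies to any storage function or multiplier used to derive it, including those in [9].

**Proposition 2.2.** Let a linear map $\Delta y\mapsto\nu$ satisfy the IQC and give a well-posed loop. Let $F_0,F_1,\dots$ be the impulse response from $w$ to $z$, and let its transfer function have a pole of modulus $\theta<1$. If

$$\|z_T\|^2\le\gamma_0\|w_T\|^2+\gamma\sum_{k<T}\rho^{2(T-1-k)}\|w_k\|^2$$

holds with $\rho\in[0,1)$ for all trajectories of this loop starting at zero, then $\sqrt{\gamma/(1-\rho^2)}\ge\|F_1\|/\sqrt{1-\theta^2}$. □

*Proof.* An impulse gives $\|F_t\|^2\le\gamma\rho^{2(t-1)}$ for all $t\ge1$. Hence $\gamma\ge\|F_1\|^2$ and $\rho\ge\theta$. ∎

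## III. Multi-rate certification of algorithmic stability

### A. Coupled storage functions and a bound free of time scales

**Definition 3.1.** A *certificate with $r$ storage functions* consists of quadratic forms $V_1,\dots,V_r$ on $\mathbb R^n$ and nonnegative numbers $\Lambda_{jl},\gamma_{1,j},\gamma_{2,j}$ such that, for all $s$,

$$\sum_{l=1}^r\Lambda_{jl}V_l(\Delta x)+\gamma_{1,j}q(s)+\gamma_{2,j}\|w\|^2\ \ge\ \begin{cases}V_j(\mathscr As),&j=1,\dots,r,\\ \|z\|^2,&j=0.\end{cases}\tag{4}$$

It has *gain* $G$ if $\sum_l\Lambda_{jl}+\gamma_{2,j}$ is at most $1$ for $j\ge1$, and at most $G^2$ for $j=0$. □

Write $\Lambda:=(\Lambda_{jl})_{j,l\ge1}$, $\Lambda_0:=(\Lambda_{01},\dots,\Lambda_{0r})$ and $\boldsymbol\gamma:=\operatorname{col}(\gamma_{2,1},\dots,\gamma_{2,r})$.

**Theorem 3.2.** If (4) holds, then every admissible sequence of every lift satisfies

$$\|z_T\|^2\le\gamma_{2,0}\|w_T\|^2+\sum_{k=0}^{T-1}\Lambda_0\Lambda^{T-1-k}\boldsymbol\gamma\,\|w_k\|^2.\tag{5}$$

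If the certificate has gain $G$, then $\Gamma_d\le G$ for all $d$. □

*Proof.* The conditions (4) are matrix inequalities, so they are preserved by lifting. The vector $\mathbf V_k:=(V_j(\Delta x_k))_j$ satisfies $\mathbf V_0=0$ and $\mathbf V_{k+1}\le\Lambda\mathbf V_k+\boldsymbol\gamma\|w_k\|^2$ entrywise. Since $\Lambda$ is nonnegative, we can iterate, and the row $j=0$ gives (5). Finally, $\boldsymbol\gamma\le(I-\Lambda)\mathbf 1$ implies $\sum_{t<T}\Lambda^t\boldsymbol\gamma\le\mathbf 1$. The weights in (5) therefore sum to at most $G^2$. ∎

Taking $z=\Delta x$, $r=1$, $V_1=\|\cdot\|_P^2$, $\Lambda=\rho^2$ and $\Lambda_0=1/\lambda_{\min}(P)$ recovers [1, Th. 3.3]. For $\rho<1$, rescaling $V_1$ gives a certificate with the gain found there.

To see what $r=n$ achieves, factor $\Pi=J_1^\top J_1-J_2^\top J_2$, which is possible for any symmetric matrix. Positive multiples of $\Pi$ define the same IQC, so we normalize

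$$\|J_1E\|+\|J_2E\|\le1,\qquad E:=\operatorname{col}(0,I_{n_u}).$$

Define $e:=J_1\operatorname{col}(\Delta y,\Delta u)$ and $g:=J_2\operatorname{col}(\Delta y,\Delta u)$. Like $z$, these are linear functions of $(\Delta x,\Delta u)$. The IQC implies $\|e\|\le\|g\|+\|w\|$.

**Definition 3.3.** The system, with readout $z$, has *loop gain* $\mu\in(0,1)$ if there is $P\succeq0$ such that, for all $(\Delta x,\Delta u)$,

$$\|A\Delta x+B\Delta u\|_P^2-\|\Delta x\|_P^2\le\|e\|^2-\|z\|^2,\qquad\|g\|\le\mu\|z\|.\tag{6}$$

It is *explicit* if $D_z=0$ and $J_1\operatorname{col}(D,I)$ has full row rank. □

No discount rate appears in (6). For $z=g/\mu$, it is the bounded real inequality stating that the energy gain from $e$ to $g$ is at most $\mu$. To bound the whole state, take $z=\operatorname{col}(g/\mu,\varepsilon\Delta x)$. Then (6) is a linear matrix inequality in $(P,\mu^{-2},\varepsilon^2)$, and it follows from the hypothesis of [1]:

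**Proposition 3.4.** Let (3) hold with $\rho<1$. Suppose that $B$ has full column rank, or that $g$ does not depend on $\Delta u$. Then (6) holds with $z=\operatorname{col}(g/\mu,\varepsilon\Delta x)$ for some $\mu\in[1/2,1)$ and $\varepsilon>0$. □

*Proof.* We may take $\rho>0$, and $B\ne0$ forces $\gamma_1>0$. Set $w=0$ in (3), and write $\Delta x^+:=A\Delta x+B\Delta u$. Then

$$\rho\big(\|\Delta x^+\|_P^2-\|\Delta x\|_P^2\big)\le\gamma_1\big(\|e\|^2-\|g\|^2\big)-(1-\rho)\big(\|\Delta x^+\|_P^2+\rho\|\Delta x\|_P^2\big).$$

The subtracted term is positive definite in $(\Delta x,B\Delta u)$. It thus dominates $\gamma_1((\mu^{-2}-1)\|g\|^2+\varepsilon^2\|\Delta x\|^2)$ for $\mu$ near $1$ and small $\varepsilon$. This gives (6) with the matrix $\rho P/\gamma_1$. ∎

For our main result, define

$$K:=\frac{1+\mu}{1-\mu},\qquad G_n(\mu):=\frac1\mu\left(\frac{K^n}{1-\mu}-1\right).$$

**Theorem 3.5.** Let the system have order $n$ and loop gain $\mu$.

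1. If $\mu\ge1/2$, there is a certificate with $n$ storage functions and gain $G_n(\mu)$. In particular, for every horizon and every lift,
$$\eta\le\kappa\,\zeta_N\,G_n(\mu).$$
2. If the system is explicit and $\mu\ge(\sqrt5-1)/2$, the same holds with $G_{n-1}(\mu)$.
3. If $\mu<1/2$, then $\Gamma_d\le G_{6n}(\mu)$ for all $d$. □

The proof splits the system into $n$ first-order sections, ordered from fastest to slowest. The $j$-th storage function measures the $j$ fastest sections, and the slower ones act on it as a disturbance.

*Proof.* Lemma A.1 in the Appendix provides numbers $0\le\theta_1\le\dots\le\theta_n<1$, with $\tau_i:=(1+\theta_i)/(1-\theta_i)\ge1$. It also provides nonnegative functions $X_i$ of $\Delta x$ and $v_i$ of $s$, whose squares are quadratic forms, with $v_0=\|e\|$. Writing $X_i^+:=X_i(\mathscr As)$, they satisfy

$$\tau_i\big((X_i^+)^2-X_i^2\big)=v_{i-1}^2-v_i^2,\qquad (X_i^+)^2+X_i^2\le v_{i-1}^2+v_i^2,\tag{7}$$

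$$\|z\|\le v_j+\sum_{l>j}(1+\theta_l)X_l,\qquad j=0,\dots,n.\tag{8}$$

These relations, and all inequalities below, hold for every $s$, whether or not it satisfies the IQC.

Given forms $V_j$, let $\delta_j:=1-V_j(\Delta x)$ and $\delta_j^+:=1-V_j(\mathscr As)$. Let $\mathcal C$ be the convex cone of functions of $s$ that dominate a nonnegative combination of $\delta_1,\dots,\delta_n$, $1-\|w\|^2$ and $-q$. The $V_j$ form a certificate with gain $G$ as soon as

$$\delta_1^+,\dots,\delta_n^+\in\mathcal C\qquad\text{and}\qquad G^2-\|z\|^2\in\mathcal C.$$

Indeed, $s=0$ gives the row sums in Definition 3.1, and scaling $s$ to infinity gives (4).

We begin with part 1. The assumption $\mu\ge1/2$ enters only through

$$\mu(K-1)=\frac{2\mu^2}{1-\mu}\ge1.\tag{9}$$

*Step 1: levels.* For $j=0,\dots,n$, set $h_j:=K^{n-j}/(1-\mu)$ and $Z_j:=h_j+2\sum_{l>j}h_l$. Since $(K-1)(1-\mu)=2\mu$, summing the geometric series gives

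$$\mu Z_j+1=h_j,\qquad Z_j=G_{n-j}(\mu),\qquad\sum_{l>j}h_l\le\frac{h_j}{K-1}.$$

Define

$$\Sigma_j:=\sum_{l>j}(1+\theta_l)h_l\left(1-\frac{X_l^2}{h_l^2}\right).$$

The Cauchy–Schwarz inequality turns (8) into $\|z\|^2/Z_j\le v_j^2/h_j+\sum_{l>j}(1+\theta_l)X_l^2/h_l$. As $1+\theta_l\le2$,

$$Z_j-\frac{\|z\|^2}{Z_j}\ge h_j-\frac{v_j^2}{h_j}+\Sigma_j.\tag{10}$$

Next, let $\hat e:=J_1\mathscr Es$, $\hat g:=J_2\mathscr Es$ and $\varsigma:=\|J_2E\|$. Then

$$q=\|\hat e\|^2-\|\hat g\|^2,\qquad v_0\le\|\hat e\|+(1-\varsigma)\|w\|,\qquad\|\hat g\|\le\mu\|z\|+\varsigma\|w\|.$$

Two more applications of Cauchy–Schwarz give

$$\frac{v_0^2}{h_j}\le\frac{q+\|\hat g\|^2}{\mu Z_j+\varsigma}+(1-\varsigma)\|w\|^2\le\frac{q}{\mu Z_j+\varsigma}+\frac{\mu\|z\|^2}{Z_j}+\|w\|^2.$$

With $\psi_j:=1-\|w\|^2-q/(\mu Z_j+\varsigma)\in\mathcal C$, this reads

$$h_j-\frac{v_0^2}{h_j}\ge\mu\left(Z_j-\frac{\|z\|^2}{Z_j}\right)+\psi_j.\tag{11}$$

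*Step 2: storage functions.* For $j\ge1$ and $0\le i\le j$, put

$$\pi_{ji}:=\prod_{l=1}^{i}\frac{1-b_j\tau_l}{1+b_j\tau_l},$$

where $b_j\in(0,1/\tau_j)$ is chosen, by continuity, so that $\pi_{jj}=\mu$. For $1\le i\le j$, let $\lambda_{ji}:=(\pi_{j,i-1}+\pi_{ji})/2\in[\mu,1]$. Then

$$\lambda_{ji}(1+b_j\tau_i)=\pi_{j,i-1},\qquad\lambda_{ji}(1-b_j\tau_i)=\pi_{ji}.$$

Define

$$\bar\tau_j:=\sum_{i\le j}\tau_i,\qquad\Theta_j:=\sum_{i\le j}\lambda_{ji}\tau_i,\qquad V_j:=\frac1{\Theta_jh_j^2}\sum_{i\le j}\lambda_{ji}\tau_iX_i^2.$$

Because $\tau_i\ge1$,

$$(1-b_j)\Theta_j\ge\sum_{i\le j}\pi_{ji}\tau_i\ge\mu\bar\tau_j.\tag{12}$$

Combining the identity in (7) with $b_j\tau_i$ times the inequality there yields

$$\tau_i\Big[(1+b_j)\big(h_j^2-(X_i^+)^2\big)-(1-b_j)\big(h_j^2-X_i^2\big)\Big]\ge(1+b_j\tau_i)(h_j^2-v_{i-1}^2)-(1-b_j\tau_i)(h_j^2-v_i^2).$$

Multiply by $\lambda_{ji}$ and sum over $i\le j$. The right-hand side telescopes, so

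$$\Theta_jh_j^2\big[(1+b_j)\delta_j^+-(1-b_j)\delta_j\big]\ge(h_j^2-v_0^2)-\mu(h_j^2-v_j^2).\tag{13}$$

Together with (10) and (11), this gives

$$\Theta_jh_j(1+b_j)\delta_j^+\ge\Theta_jh_j(1-b_j)\delta_j+\mu\Sigma_j+\psi_j.\tag{14}$$

*Step 3: coupling.* We now bound $\Sigma_j$ from below in terms of the $\delta_l$. Define $c_n,\dots,c_1$ by the triangular system

$$\sum_{l\ge i}c_l\lambda_{li}=(1-\theta_i)h_i,\qquad i=1,\dots,n.\tag{15}$$

We claim that $0\le c_i\le(1-\theta_i)h_i/\mu$. If this holds for all $l>i$, then the ordering of the $\theta_l$ and (9) give

$$\sum_{l>i}c_l\le\frac{(1-\theta_i)h_i}{\mu(K-1)}\le(1-\theta_i)h_i.\tag{16}$$

By (15), $0\le c_i\lambda_{ii}\le(1-\theta_i)h_i$. The claim, and (16) for every $i$, follow by downward induction.

Fix $l>j\ge1$, and split $\Theta_l\delta_l=\sum_{i\le l}\lambda_{li}\tau_i(1-X_i^2/h_l^2)$ at $i=j$. Since $h_l\le h_j/K$, $\Theta_j\ge\mu\bar\tau_j$ and $\mu K\ge1$, the first part satisfies

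$$\sum_{i\le j}\lambda_{li}\tau_i\left(1-\frac{X_i^2}{h_l^2}\right)\le\bar\tau_j-\mu K^2\sum_{i\le j}\frac{\tau_iX_i^2}{h_j^2}\le\bar\tau_j\big(1-\mu^2K^2V_j\big)\le\bar\tau_j\delta_j.$$

In the second part we use $h_l\le h_i$. Hence

$$\Theta_l\delta_l\le\bar\tau_j\delta_j+\sum_{j<i\le l}\lambda_{li}\tau_i\left(1-\frac{X_i^2}{h_i^2}\right).\tag{17}$$

Multiply by $c_l$ and sum over $l>j$. By (15) and $\tau_i(1-\theta_i)=1+\theta_i$,

$$\Sigma_j\ge\sum_{l>j}c_l\Theta_l\delta_l-\Big(\bar\tau_j\sum_{l>j}c_l\Big)\delta_j.\tag{18}$$

For $j=0$ the first part is empty, so (18) holds without its last term. Thus $\Sigma_0\in\mathcal C$.

*Step 4: conclusion of part 1.* Substitute (18) into (14). The coefficient of $\delta_j$ becomes

$$\Theta_jh_j(1-b_j)-\mu\bar\tau_j\sum_{l>j}c_l,$$

which is nonnegative by (12) and (16). Therefore $\delta_j^+\in\mathcal C$, and the combination involves no $\delta_l$ with $l<j$.

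For $j=0$, (10) and (11) give $(1-\mu)(h_0-v_0^2/h_0)\ge\mu\Sigma_0+\psi_0$, so $h_0-v_0^2/h_0\in\mathcal C$. By (10), $Z_0^2-\|z\|^2\in\mathcal C$. Since $Z_0=G_n(\mu)$, part 1 is proved.

*Step 5: part 2.* Now $\mu(K-1)\ge2$. Lemma A.1 supplies a multiple $Y$ of $X_1$ with $0\le Y\le2X_1$ and $Y^+\le\theta_1Y+(1-\theta_1)v_0$. Moreover, (8) holds for $j=1$ with $Y$ in place of $v_1$, and hence so does (10).

Redefine $V_1:=Y^2/h_1^2$. This does not affect the proof that $\delta_j^+\in\mathcal C$ for $j\ge2$. For $l>1$ we have $X_1/h_l\ge KY/(2h_1)\ge Y/h_1$. So (17) holds for $j=1$ with first term $\lambda_{l1}\tau_1\delta_1$, and

$$\Sigma_1\ge\sum_{l>1}c_l\Theta_l\delta_l-t\,\delta_1,\qquad t:=\tau_1\sum_{l>1}c_l\lambda_{l1}\le\frac{(1+\theta_1)h_1}{\mu(K-1)}\le h_1.$$

By (10), $Z_1-\|z\|^2/Z_1\ge h_1\delta_1+\Sigma_1$, which lies in $\mathcal C$. By (11), $1-v_0^2/h_1^2\in\mathcal C$. Finally, convexity gives $\delta_1^+\ge\theta_1\delta_1+(1-\theta_1)(1-v_0^2/h_1^2)$, so $\delta_1^+\in\mathcal C$. The gain is $Z_1=G_{n-1}(\mu)$.

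Part 3 is proved in Appendix B. ∎

### B. Optimality of the bound

The following lower bound is realized by actual pairs of datasets.

**Theorem 3.6.** Let $\mu\in(0,1)$, $n\ge0$ and $\epsilon>0$. There are a system (1) of order $n$ with scalar input and output, an initial state, a horizon $T$, and a $1$-Lipschitz operator $\hat\Phi(y,\mathcal S_N)=\frac1N\sum_i\phi(y,\xi^{(i)})$ with $\zeta_N=1/N$, such that:

1. The system has loop gain $\mu$ for the readout $z=\Delta y/\mu$;
2. For every $N$, two neighboring datasets give $|z_T|\ge(G_n(\mu)-\epsilon)\zeta_N$.

The same holds with an explicit system of order $n+1$. Thus the constants in parts 1 and 2 of Theorem 3.5 are optimal. □

*Proof.* Take $\Pi=\operatorname{diag}(-1,1)$, so that $e=\Delta u$ and $g=\Delta y$. For $\theta\in[0,1)$, consider the section

$$X^+=\theta X+(1-\theta)v,\qquad v'=(1+\theta)X-\theta v,$$

with transfer function $\mathcal B_\theta(\mathfrak z)=(1-\theta\mathfrak z)/(\mathfrak z-\theta)$. It has unit static gain and satisfies $\frac{1+\theta}{1-\theta}((X^+)^2-X^2)=v^2-(v')^2$. If $\mathcal B$ is a cascade of such sections, then $y=\mu\mathcal Bu$ satisfies (6), with $z=\mathcal Be$.

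*Step 1: a worst-case input.* Drive the cascade from rest by

$$e_k=\sigma_k(1+\mu z_k),\qquad\sigma_k\in\{-1,0,1\}.\tag{19}$$

This loop is well posed, because the feedthrough of $\mu\mathcal B$ has modulus at most $\mu$. For $\sigma_k\equiv1$ it is stable by the small-gain theorem, so $z_k$ and all section states tend to $1/(1-\mu)$. In particular, for $\mathcal B=1$ or $\mathcal B=\mathcal B_0=1/\mathfrak z$, the value $1+\mu z_T$ can be made arbitrarily close to $1/(1-\mu)$.

Suppose that a cascade and signs $\sigma_0,\dots,\sigma_T$ achieve $1+\mu z_T=a$. We show that appending one section at the output allows values arbitrarily close to $Ka$.

First give the new section the parameter $\theta=1$, and start all states at $1/(1-\mu)$. The new state is then frozen. If $\tilde z$ denotes the output of the old cascade, we have

$$1+\mu z=1+\frac{2\mu}{1-\mu}-\mu\tilde z=K-\mu\tilde z.$$

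Apply $\sigma=0$ until the old states are as close to zero as desired, and then apply the signs $-\sigma_0,\dots,-\sigma_T$. In this last phase, $(-e/K,-\tilde z/K)$ satisfies the old loop (19). The final value of $1+\mu z$ is therefore as close to $Ka$ as desired.

These two phases have finite length, so the final value is continuous in $\theta$ and in the starting state. Choose $\theta<1$ close to $1$. Then reach a nearby starting state from rest by a sufficiently long initial phase with $\sigma=1$. This proves the claim.

After appending $n$ sections, we obtain a solution $(e_k^\circ,z_k^\circ)$ of (19) with $z_T^\circ\ge G_n(\mu)-\epsilon$. Starting from $\mathcal B_0$ gives the explicit system.

*Step 2: a learning problem.* Let $\xi\in\{0,1\}$. For $n=0$, take $\phi(y,\xi)=y+\xi$ and start from rest.

For $n\ge1$, initialize the last section at $\Omega$ and all others at zero. With $u=0$, the output is $y_k'=\mu(1+\theta)\theta^k\Omega$, where $\theta\in(0,1)$. Let $\varrho:=\max_{k\le T}|\mu z_k^\circ|$, and choose $\Omega$ so that $y_0',\dots,y_T'$ are at least $4\varrho+2$ apart. Define

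$$\phi(y,\xi):=\sigma_k(y-y_k'+\xi)\qquad\text{for }|y-y_k'|\le\varrho.$$

Interpolate linearly between these intervals, and extend by constants outside them. The endpoint values have modulus at most $\varrho+1$, and the gaps have length at least $2\varrho+2$. Thus $\phi(\cdot,\xi)$ is $1$-Lipschitz, and $|\phi(y,1)-\phi(y,0)|\le1$.

The all-zero dataset produces $u_k=0$ and the outputs $y_k'$. Change one sample to $1$. By (19), the unique trajectory is now $u_k=e_k^\circ/N$, $y_k=y_k'+\mu z_k^\circ/N$. Hence $z_T=z_T^\circ/N$. ∎

A clipped absolute loss centered at one of the two hypotheses turns this into a matching lower bound on $\eta$.

The exponential dependence on $n$ is caused by the nonlinearity. In the loops above, the energy gain from $w$ to $z$ is at most $1/(1-\mu)$. For linear operators, [15] therefore limits the peak gain to $(2n+1)/(1-\mu)$. Note also that $G_n(\mu)\to2n+1$ as $\mu\to0$.

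### C. Optimizing the gain of a given system

The value $G_n(\mu)$ is a worst case over a class, and an individual system may have a much smaller gain. Let $G^{(r)}$ be the infimum of the gains of certificates with at most $r$ storage functions. It never exceeds the gain of [1], and it becomes exact as $r$ grows.

**Theorem 3.7.** Let (3) hold with $\rho\in(0,1)$, let $B$ have full column rank, and let some linear map satisfy the IQC. There is a constant $c$ such that, for all $r\ge1$ and $d\ge n+2n_u$,

$$\Gamma_d\le G^{(r)}\le\Gamma_d+c\rho^{r-1}.$$

Given a solution of (3), one semidefinite program of size linear in $r$ computes a bound of this accuracy. □

*Proof.* The first inequality is Theorem 3.2. Setting $\Delta x=0$ and $w=0$ in (3) shows that $q$ is positive definite in $\nu$, that is, $\Pi$ is positive definite on the range of $\operatorname{col}(D,I)$. It is also nonpositive on the $n_y$-dimensional graph of the linear map. So $\Pi$ has exactly $n_u$ positive eigenvalues, and we may take $J_1$ with $n_u$ rows.

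We may assume $\gamma_2>0$. Let $P_1:=(1-\rho^2)P/\gamma_2$ and $V_1:=\|\cdot\|_{P_1}^2$. By (3), row $j=1$ of (4) holds with $\Lambda_{11}=\rho^2$ and $\gamma_{2,1}=1-\rho^2$.

Put $T:=r-1$. Maximize $\operatorname{tr}(\mathscr ZW_T\mathscr Z^\top)$ over $W_0,\dots,W_T\succeq0$, partitioned like $s$, subject to

$$\operatorname{tr}(P_1W_0^{xx})\le1,\qquad W_{k+1}^{xx}=\mathscr AW_k\mathscr A^\top,\qquad\operatorname{tr}(\Pi\mathscr EW_k\mathscr E^\top)\le0,\qquad\operatorname{tr}W_k^{ww}\le1.$$

Call the optimal value $p^\star$. The feasible set contains zero. It is compact, since positive definiteness of $q$ in $\nu$ bounds each $W_k^{\nu\nu}$ in terms of $W_k^{xx}$ and $W_k^{ww}$.

*The value is at most $(\Gamma_d+c\rho^T)^2$.* Factor a feasible point as $W_k=S_kS_k^\top$, with $d$ columns. Two matrices of the same size with the same Gram matrix differ by an orthogonal factor on the right. We can therefore rotate $S_1,S_2,\dots$ in turn so that the state block of $S_{k+1}$ is $\mathscr AS_k$. This gives a trajectory of the $d$-fold lift with $q(s_k)\le0$, $\|w_k\|\le1$ and $V_1(\Delta x_0)\le1$.

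In the lift, choose linear contractions $L_k$ with $(J_1-L_kJ_2)\mathscr Es_k=0$. The square matrix $(J_1-L_kJ_2)\operatorname{col}(D,I)$ is injective, because $\|J_1v\|>\|J_2v\|$ for nonzero $v$ in the range of $\operatorname{col}(D,I)$. These equations thus define a well-posed linear time-varying loop, and all its solutions satisfy $q\le0$.

Split the trajectory into its zero-state and zero-input responses in this loop. The first is admissible and contributes at most $\Gamma_d$ to $\|z_T\|$. The second has $V_1(\Delta x_T)\le\rho^{2T}$ by (3), and $q\le0$ bounds its $\nu_T$ by a multiple of $\|\Delta x_T\|$. It contributes at most $c\rho^T$, with $c$ independent of $T$ and $d$.

*The dual gives a certificate.* A closed convex program with a nonempty bounded set of optimal solutions has no duality gap [22, Th. 30.4]. Hence there are symmetric $Q_1,\dots,Q_T$ and numbers $t_0,a_k,a_k'\ge0$ such that, with $Q_0:=t_0P_1$ and for all $s$,

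$$\Delta x^\top Q_k\Delta x+a_kq(s)+a_k'\|w\|^2\ge\begin{cases}(\mathscr As)^\top Q_{k+1}\mathscr As,&k<T,\\ \|z\|^2,&k=T,\end{cases}$$

and $t_0+\sum_{k\le T}a_k'$ is arbitrarily close to $p^\star$. Increasing $t_0$ slightly, assume $t_0>0$. Put $t_k:=t_0+\sum_{i<k}a_i'$ and $V_{k+1}(x):=x^\top Q_kx/t_k$. Dividing the inequality of index $k<T$ by $t_{k+1}$ gives a row of (4) with sum one. The inequality of index $T$ is the row $j=0$, with sum $t_T+a_T'$. Therefore $G^{(r)}\le\sqrt{p^\star}$. ∎

## IV. Data-based optimization dynamics

Let $\hat\Phi(y,\mathcal S_N)=\frac1N\sum_i\nabla f(y,\xi^{(i)})$ on $\mathbb R^d$, where each $f(\cdot,\xi)$ is $m$-strongly convex and $L$-smooth, with $m<L$. If the gradients of two sample costs differ by at most $b$ everywhere, then $\zeta_N=b/N$. With $\bar m:=(L+m)/2$, the sector IQC corresponds to $J_1=[-\bar m\ \ 1]$ and $J_2=[(L-m)/2\ \ 0]$.

### A. Methods satisfying the circle criterion

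Consider a method with a strictly proper scalar transfer function $\mathcal G$ from $u$ to $y$, of degree $n$ and with a pole at $1$. Gradient descent has $n=1$, while the heavy-ball and Nesterov methods have $n=2$. The circle criterion requires $\mathcal G/(1-\bar m\mathcal G)$ to be stable, with

$$\mu:=\frac{L-m}2\left\|\frac{\mathcal G}{1-\bar m\mathcal G}\right\|_{\mathcal H_\infty}<1.$$

Evaluating at $1$ shows that $\mu\ge(L-m)/(L+m)$.

**Corollary 4.1.** Let $L/m\ge2+\sqrt5$ and let the circle criterion hold. For all $T$ and $d$, the hypothesis $y_T$ is uniformly stable with

$$\eta\le\frac{2\kappa\zeta_N}{L-m}\left(\frac{K^{n-1}}{1-\mu}-1\right).$$

For $\mu=(L-m)/(L+m)$ this becomes

$$\eta\le\kappa\zeta_N\,\frac{(L/m)^n+(L/m)^{n-1}-2}{L-m},\tag{20}$$

and no smaller constant is valid for all such methods of degree $n$. □

*Proof.* Since $\Delta x_0=0$, we may use a minimal realization. The bounded real lemma gives (6) with $z=g/\mu$. The system is explicit and $\mu\ge(\sqrt5-1)/2$, so part 2 of Theorem 3.5 applies.

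For optimality, take the explicit cascade $\mathcal B$ of order $n$ and the map $\phi$ from Theorem 3.6. Consider the method $y=\mathcal B(y-u/\bar m)$, for which $\mathcal G/(1-\bar m\mathcal G)=-\mathcal B/\bar m$. It has a pole at $1$, since $\mathcal B(1)=1$. Apply it to the scalar costs with derivative $\bar my-\frac{L-m}2\phi(y,\xi)$. These costs are $m$-strongly convex and $L$-smooth, and $\zeta_N=(L-m)/(2N)$. The input of $\mathcal B$ is $\frac\mu N\sum_i\phi(y,\xi^{(i)})$, so the outputs are exactly those of Theorem 3.6. ∎

For $n=1$, (20) is the classical bound $\kappa\zeta_N/m$ for gradient descent. For $n=2$, it is larger by the factor $L/m+2$.

### B. Quasi-hyperbolic momentum

**Example 4.2.** Fix $\upsilon\in(0,1)$ and $0<\alpha\le1/\bar m$. For $\beta\in(0,1)$, the method of [23] is

$$p_{k+1}=\beta p_k+(1-\beta)u_k,\qquad y_{k+1}=y_k-\alpha\big((1-\upsilon)u_k+\upsilon p_{k+1}\big).$$

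Put $a:=\alpha(1-\upsilon\beta)$, $\epsilon:=(1-\beta)/(1-\upsilon\beta)$ and $\bar y:=y+\alpha p/\epsilon$. Then

$$y^+=y-au+\upsilon\beta\epsilon(y-\bar y),\qquad\bar y^+=(1-\epsilon)\bar y+\epsilon y.$$

Take $z=\Delta y$, and $\beta$ so close to $1$ that $4\epsilon\le am$. With $\hat e=\nu-\bar m\Delta y$,

$$\|\Delta y^+\|\le(1-a\bar m+\epsilon)\|\Delta y\|+\epsilon\|\Delta\bar y\|+a\|\hat e\|+a\|w\|,$$

where $\|\hat e\|^2=q+\frac{(L-m)^2}4\|\Delta y\|^2$. By Cauchy–Schwarz, $\|\Delta y\|^2/G^2$ and $\|\Delta\bar y\|^2/G^2$ form a certificate with gain $G=a/(am-2\epsilon)$.

For the linear map $\nu=m\Delta y$, the transfer function from $w$ to $\Delta y$ is

$$\frac{-a(\mathfrak z-1+\epsilon)}{(\mathfrak z-1)(\mathfrak z-\beta)+am(\mathfrak z-1+\epsilon)}.$$

Its static gain has modulus $1/m$. Its denominator is positive at $1-\epsilon$ and nonpositive at $1-2\epsilon$, so there is a pole in $[1-2\epsilon,1-\epsilon)$. By Proposition 2.2, every single-rate gain is at least $a/(2\sqrt\epsilon)$.

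As $\beta\to1$, the gain of [1] thus diverges. The gain certified by two storage functions tends to the exact limit $1/m$. □

## V. Application to learned feedback control

Let a stable plant with strictly proper transfer matrix $\mathcal G\ne0$, of McMillan degree $n$, be in feedback with a learned $L_\Phi$-Lipschitz residual controller.

**Corollary 5.1.** If $\mu:=L_\Phi\|\mathcal G\|_{\mathcal H_\infty}\in(0,1)$, then controllers trained on neighboring datasets produce outputs with

$$\sup_T\|\Delta y_T\|\le\|\mathcal G\|_{\mathcal H_\infty}\,G_{n'}(\mu)\,\zeta_N.$$

One may take $n'=n-1$ if $\mu\ge(\sqrt5-1)/2$, $n'=n$ if $\mu\ge1/2$, and $n'=6n$ otherwise. □

*Proof.* Take a minimal realization, $J_1=[0\ \ I]$, $J_2=[L_\Phi I\ \ 0]$ and $z=\Delta y/\|\mathcal G\|_{\mathcal H_\infty}$. The bounded real lemma gives (6), and Theorem 3.5 applies. ∎

**Example 5.2.** Let $L_\Phi=1$ and $\mathcal G=\frac23\mathcal B_0\mathcal B_\theta$, so that $n=2$ and $\mu=2/3$. Corollary 5.1 gives $\|\Delta y_T\|\le14\zeta_N$ for every $\theta\in(0,1)$. By Proposition 2.2 with $\nu=0$, any single-rate gain is at least $2\theta/(3\sqrt{1-\theta^2})$, which diverges as $\theta\to1$. The $\ell_1$ small-gain test fails for $\theta\ge1/4$, since the $\ell_1$ norm of the plant is $\frac23(1+2\theta)$. □

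## VI. Conclusion

Coupling several storage functions removes the dependence of dissipativity-based stability bounds on the time constants of the dynamics. For loop gain $\mu\ge1/2$, the worst-case sensitivity of systems of order $n$ is exactly $G_n(\mu)$, and $n$ storage functions certify it. Additional storage functions approach the gain of any given sensitivity system in high dimension.

For $\mu<1/2$ we have not determined the exact constant: it lies between $G_n(\mu)$ and $G_{6n}(\mu)$. Since $G_n(\mu)$ tends to the Boyd–Doyle constant as $\mu\to0$, we conjecture that it is the correct value for all $\mu$.

## Appendix

### A. Decomposition into first-order sections

The following lemma rests on a state-space form of the Blaschke–Potapov factorization [17].

**Lemma A.1.** If (6) holds, there are numbers $0\le\theta_1\le\dots\le\theta_n<1$ and nonnegative functions $X_i(\Delta x)$ and $v_i(s)$, whose squares are quadratic forms, satisfying $v_0=\|e\|$, (7) and (8).

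If the system is explicit, there is also a multiple $Y$ of $X_1$ with

$$0\le Y\le2X_1,\qquad Y^+\le\theta_1Y+(1-\theta_1)v_0,\qquad\|z\|\le Y+\sum_{l>1}(1+\theta_l)X_l.$$

The same holds, with $n$ sections, for every lift. □

*Proof.* By (6), the assignment $(P^{1/2}\Delta x,e)\mapsto(P^{1/2}\mathscr As,z)$ is a well-defined linear contraction on the subspace of attainable pairs. Extend it by zero on the orthogonal complement, and complexify.

By Schur's theorem, there are coordinates $\chi=UP^{1/2}\Delta x$, with $U$ unitary, in which the state block of this contraction $\mathcal W$ is lower triangular. We order its diagonal entries so that $|\alpha_1|\le\dots\le|\alpha_n|\le1$, and put $\beta_i:=\sqrt{1-|\alpha_i|^2}$. The standard unitary dilation

$$\mathcal U:=\begin{bmatrix}\mathcal W&(I-\mathcal W\mathcal W^*)^{1/2}\\(I-\mathcal W^*\mathcal W)^{1/2}&-\mathcal W^*\end{bmatrix}$$

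maps $(\chi,\mathbf v_0)$, where $\mathbf v_0:=\operatorname{col}(e,0)$, to $(\chi^+,\mathbf v')$, where $z$ is a subvector of $\mathbf v'$.

The first row of $\mathcal U$ is $(\alpha_1,0,\dots,0,\beta_1\mathbf a_1^*)$ for some unit vector $\mathbf a_1$. Let $\mathcal U_1$ fix $\chi_2,\dots,\chi_n$ and act on the remaining coordinates by the case $i=1$ of

$$\chi_i^+=\alpha_i\chi_i+\beta_i\mathbf a_i^*\mathbf v_{i-1},\qquad\mathbf v_i=\beta_i\mathbf a_i\chi_i+\big(I-(1+\bar\alpha_i)\mathbf a_i\mathbf a_i^*\big)\mathbf v_{i-1}.\tag{21}$$

This map is unitary and has the same first row as $\mathcal U$. Thus the first row, and hence the first column, of $\mathcal U\mathcal U_1^*$ are those of the identity. Its columns $2,\dots,n$ are those of $\mathcal U$, so we can repeat the argument. We obtain $\mathcal U=\operatorname{diag}(I,O)\,\mathcal U_n\cdots\mathcal U_1$, with $O$ unitary and each $\mathcal U_i$ of the form (21).

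Put $v_i:=\|\mathbf v_i\|$, so that $\|z\|\le v_n$. From (21),

$$|\chi_i^+|^2-|\chi_i|^2=v_{i-1}^2-v_i^2,\qquad v_i\le v_{i-1}+\beta_i|\chi_i|,$$

$$\beta_i\chi_i=\mathbf a_i^*(\mathbf v_i+\bar\alpha_i\mathbf v_{i-1}),\qquad\beta_i\chi_i^+=\mathbf a_i^*(\mathbf v_{i-1}+\alpha_i\mathbf v_i).$$

If $|\alpha_i|<1$, set $\theta_i:=|\alpha_i|$ and $X_i:=|\chi_i|/\sqrt{\tau_i}$, so that $\beta_i|\chi_i|=(1+\theta_i)X_i$. The first line gives the identity in (7), as well as $v_i\le v_{i-1}+(1+\theta_i)X_i$. The second line and convexity give

$$X_i^2\le\frac{v_i^2+\theta_iv_{i-1}^2}{1+\theta_i},\qquad(X_i^+)^2\le\frac{v_{i-1}^2+\theta_iv_i^2}{1+\theta_i}.$$

Their sum is the inequality in (7).

If $|\alpha_i|=1$, then $v_i=v_{i-1}$. We set $X_i:=0$ and $\theta_i:=\theta_{i-1}$, with $\theta_0:=0$, and the same conclusions hold. Summing the bounds on $v_i-v_{i-1}$ proves (8).

For an explicit system, every pair $(0,e)$ is attainable with $\Delta x=0$, and hence with $z=0$. The block of $\mathcal W$ from $e$ to $z$ therefore vanishes, and $z=\sum_l\mathbf c_l\chi_l$. The columns of $\mathcal W$ have norm at most one, so $\|\mathbf c_l\|\le\beta_l$. Consequently $Y:=\|\mathbf c_1\||\chi_1|$ satisfies the first and third claims.

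The second claim is trivial if $|\alpha_1|=1$, since then $Y=0$. Otherwise, write $\chi_1^+=\alpha_1\chi_1+\mathbf b^*e$. Apply $\mathcal W$ to the vector with $\chi_1=\|\mathbf b\|/(1-\theta_1)$, all other states zero, and a unit $e$ for which $\mathbf b^*e$ has modulus $\|\mathbf b\|$ and the argument of $\alpha_1$. Then $|\chi_1^+|=|\chi_1|$, so contractivity forces $\|\mathbf c_1\|\|\mathbf b\|\le1-\theta_1$. This gives $Y^+\le\theta_1Y+(1-\theta_1)v_0$.

For a lift, tensor all matrices with $I_d$ and read $|\chi_i|$ as a norm on $\mathbb C^d$. ∎

### B. Small loop gains

*Proof of part 3 of Theorem 3.5.* Consider an admissible sequence of any lift with $\|w_k\|\le1$, so that $v_0\le\mu\|z\|+1$ at all times. Group the sections into the sets $I_t:=\{i:2^t\le\tau_i<2^{t+1}\}$, $t\ge0$. Let $n_t:=|I_t|$ and $\bar n_t:=\sum_{t'\le t}2^{t'-t}n_{t'}$. Then $\sum_tn_t=n$ and $\sum_t\bar n_t\le2n$.

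We process the nonempty groups from slowest to fastest. Let $j:=\max I_t$, and suppose that at all times

$$1+\mu\sum_{l>j}(1+\theta_l)X_l\le W.\tag{22}$$

For the slowest group this holds with $W=1$. By (8) and $\mu<1/2$, we have $v_0\le v_j/2+W$, and hence $v_0^2\le(v_j^2+4W^2)/2$.

The derivation of (13) uses only (7). Repeat it with $1/2$ in place of $\mu$ and $2W$ in place of $h_j$. The right-hand side of (13) is then nonnegative. Since $\delta_j=1$ initially and $b_j<1$, it follows that $\delta_j\ge0$ at all times. The weights now lie in $[1/2,1]$, so

$$\sum_{i\le j}\tau_iX_i^2\le8W^2\bar\tau_j\le16W^2\,2^t\bar n_t.$$

By Cauchy–Schwarz, $\sum_{i\in I_t}(1+\theta_i)X_i\le8W\sqrt{n_t\bar n_t}$. Including $I_t$ in the sum (22) therefore multiplies $W$ by at most $1+8\mu\sqrt{n_t\bar n_t}$.

We have $\sum_t\sqrt{n_t\bar n_t}\le\sqrt2\,n$ and $\ln K\ge2\mu$. After all groups are processed, (22) thus holds for $j=0$ with $W\le e^{8\sqrt2\mu n}\le K^{6n}$. Finally, (8) gives

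$$1+\mu\|z\|\le\mu v_0+W\le\mu(1+\mu\|z\|)+K^{6n},$$

that is, $\|z\|\le G_{6n}(\mu)$. ∎
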